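# Self-Wrapped Mechanisms and the Second-Order Cost of Differential Privacy on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how curvature changes the smallest mean squared error with which a manifold-valued summary can be privatized by output perturbation. Let the manifold have dimension $d$ and bounded geometry, with curvature of either sign. Let the summary lie in $\Omega$, the whole manifold or a smooth bounded domain. Among all noise distributions that give $(\Delta/\sigma)$-Gaussian Differential Privacy (GDP) for every sensitivity $\Delta$, the minimax error as $\sigma\to0$ is
$$d\sigma^2-4\lambda\sigma^4+o(\sigma^4).$$
Here $\lambda$ is the bottom of the Dirichlet spectrum on $\Omega$ of $-\mathsf L+S/6$, with $\mathsf L$ the Laplace–Beltrami operator and $S$ the scalar curvature. Under the same kind of calibration, we prove this formula for Rényi DP and an analogue for pure DP. When a single sensitivity is protected, the GDP formula holds up to $O(\Delta^2)$. The GDP upper bound comes from an exponential-wrapped Gaussian whose footpoint is the private summary itself. One consequence is that, for small noise, privacy costs less on hyperbolic space than on Euclidean space when $d\ge4$. We also find the exact limiting GDP error as $d\to\infty$ with $d\sigma^2\to s$, on spheres for all $s>0$ and on hyperbolic spaces for $0<s<1$.

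## 1 Introduction

Covariance matrices, directions and shapes are naturally points of Riemannian manifolds, and they often describe individuals. Differential Privacy (DP) (Dwork et al., 2006) protects a summary of such data by perturbing it. On a curved space there are many plausible ways of doing so.

Reimherr et al. (2021) used the Riemannian Laplace distribution for $\varepsilon$-DP, doubling its rate on non-homogeneous manifolds. Jiang et al. (2023) used the Riemannian Gaussian distribution for GDP. The paper from which we start (Anonymous, n.d.), called EW below, adds Euclidean noise in the tangent space at a public footpoint of a Hadamard manifold and maps the result back. More recently, Jiang et al. (2026) based statistical inference on these Gaussian mechanisms, and Chang et al. (2026) calibrated heat diffusion for Rényi DP (RDP) through Ricci curvature.

EW ends by asking for the best footpoint and for mechanisms under non-negative curvature. Both questions lead to a more basic one: what is the smallest error that any noise distribution can have, and how does it depend on the geometry? To our knowledge, earlier work does not identify the curvature dependence of this optimum. We answer the question for small noise on every manifold of bounded geometry. Our contributions are the following.

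- **The optimal error.** We find the minimax error of output perturbation through order $\sigma^4$, the first order at which geometry appears (Theorem 4.4). The result covers GDP, RDP and $\varepsilon$-DP, calibrated for all sensitivities at once as in EW. In each case the answer is the ground-state energy of a Schrödinger operator whose potential is a multiple of the scalar curvature.
- **A private footpoint.** For small noise, a Gaussian wrapped at the summary itself satisfies GDP exactly, after a Ricci correction and a rarely used fallback (Theorem 3.2). Followed by a deterministic shift, it is optimal to second order. No sign condition on curvature is needed.
- **Explicit costs under GDP.** On $m\times m$ Symmetric Positive Definite Matrices (SPDM), the optimal curvature penalty is $m(m-1)\sigma^4/12$. Isometry-equivariant mechanisms, including the Riemannian Gaussian and heat diffusion, pay at least $m+2$ times as much. On hyperbolic space the penalty is negative for $d\ge4$, and in high dimension the saving is of leading order (Section 5).

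The analysis has classical antecedents. Levit (1980) and Bickel (1981) found Dirichlet eigenvalues in the second-order minimax risk for a bounded normal mean. Butler & Levit (2007) studied second-order risk on submanifolds observed in ambient Gaussian noise. Those works fix the observation model, whereas we optimize over all private ones. Curvature corrections to the Cramér–Rao bound appear in Smith (2005). Our GDP lower bound uses a finite-difference relative of the van Trees inequality (Gill & Levit, 1995). Alghamdi et al. (2023) connected optimal additive noise on the line with Schrödinger ground states.

Section 2 fixes notation, and Section 3 introduces the mechanisms. Section 4 gives their utility and the matching lower bounds. Section 5 works out examples. All proofs are in the Appendix.

## 2 Background Materials

### 2.1 Riemannian Geometry

Let $\mathcal M$ be a connected complete Riemannian manifold of dimension $d\ge2$. We write $\rho$ for its distance, $\nu$ for its volume, $\mathrm{Ric}$ for its Ricci tensor, $S=\operatorname{tr}\mathrm{Ric}$, and $\mathsf L=\operatorname{div}\nabla$. The following assumption is in force throughout.

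**Assumption 1.** *$\mathcal M$ has bounded geometry: its injectivity radius is positive, and the curvature tensor and each of its covariant derivatives are bounded.*

All compact manifolds and all homogeneous spaces qualify. Fix a small $r_0>0$. On $\{\rho(x,y)<2r_0\}$, the vector $v=\operatorname{Log}_xy$ and the Jacobian $J_x(v)$ of $\operatorname{Exp}_x$ are smooth in $(x,y)$, with uniformly bounded derivatives, and
$$\log J_x(v)=-\tfrac16\mathrm{Ric}_x(v,v)+O(|v|^3).\tag{1}$$
The first derivatives of the remainder, in $x$ or $y$, are $O(|v|^2)$.

Volumes of balls grow at most exponentially, so we can fix $\tau_0>0$ with $\sup_x\int(1+\rho^2)e^{-\rho(x,y)/\tau_0}d\nu(y)<\infty$. For $\tau\le\tau_0$, the Riemannian Laplace density is
$$\ell_x^\tau(y)=e^{-\rho(x,y)/\tau}/Z_\tau(x).$$
We also fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,r_0/2]$ and $0$ on $[r_0,\infty)$.

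For a nonempty open $\Omega\subseteq\mathcal M$ and $c\ge0$, put
$$Q_c(\phi)=\int\big(|\nabla\phi|^2+cS\phi^2\big)d\nu,\qquad \lambda_c(\Omega)=\inf\{Q_c(\phi):\phi\in C_c^\infty(\Omega),\ \|\phi\|_2=1\}.$$
Two constants will recur:
$$\beta=d+1,\qquad c_d=\frac{2d+3}{12(d+1)}.$$

### 2.2 Differential Privacy

**Definition 2.1** (Dwork et al., 2006; Dong et al., 2022; Mironov, 2017). *A mechanism is $\varepsilon$-**DP**, $\mu$-**GDP** or $(\alpha,\varepsilon)$-**RDP** if its output laws $P,P'$ on adjacent datasets satisfy, respectively,*
$$P(A)\le e^\varepsilon P'(A),\qquad \Phi^{-1}(P(A))\le\Phi^{-1}(P'(A))+\mu,\qquad D_\alpha(P\|P')\le\varepsilon.$$
*Here $A$ is any measurable set, $\Phi$ is the standard normal distribution function, and $D_\alpha$ is the Rényi divergence of order $\alpha\in(1,\infty)$.*

By Blackwell's theorem, the GDP condition says that $(P,P')$ is a post-processing of $(N(0,1),N(\mu,1))$ (Dong et al., 2022).

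An *output perturbation* is a Markov kernel $(P_x)_{x\in\mathcal M}$ on $\mathcal M$. Given a summary $f$, it releases $Y\sim P_{f(\mathcal D)}$. The summary has sensitivity $\Delta$ if $\rho(f(\mathcal D),f(\mathcal D'))\le\Delta$ for adjacent datasets.

**Definition 2.2.** *A kernel has **Laplace**, **Gaussian** or **$\alpha$-Rényi rate** $\sigma$ if every pair $(P_x,P_{x'})$ satisfies the corresponding inequality of Definition 2.1 with, respectively,*
$$\varepsilon=\frac{\rho(x,x')}{\sigma},\qquad\mu=\frac{\rho(x,x')}{\sigma},\qquad\varepsilon=\frac{\alpha\rho(x,x')^2}{2\sigma^2}.$$

Equivalently, the Euclidean calibration rule, such as $\sigma=\Delta/\mu$, is valid for every summary and every $\Delta$. This is the guarantee proved in Theorems 3.1, 3.3 and 3.4 of EW. The Laplace case is the metric privacy of Chatzikokolakis et al. (2013). Gaussian rate $\sigma$ implies $\alpha$-Rényi rate $\sigma$ for all $\alpha$.

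**Definition 2.3.** *The **minimax errors** $\mathcal R^{\rm L}_\sigma(\Omega)$, $\mathcal R^{\rm G}_\sigma(\Omega)$ and $\mathcal R^\alpha_\sigma(\Omega)$ are the infima of*
$$\sup_{x\in\Omega}\ \mathbb E_{Y\sim P_x}\,\rho(x,Y)^2$$
*over kernels of Laplace, Gaussian and $\alpha$-Rényi rate $\sigma$. We write $\mathcal R^{\rm G}_{\Delta,\mu}(\Omega)$ for the infimum over kernels that are only required to satisfy the $\mu$-GDP inequality when $\rho(x,x')\le\Delta$.*

Clearly $\mathcal R^{\rm G}_{\Delta,\mu}\le\mathcal R^{\rm G}_{\Delta/\mu}$.

## 3 Differential Privacy without a Public Footpoint

Both mechanisms draw a point $W$ near the summary $x$ and then move it by a public map. Given the target rate $\sigma$, they use the slightly larger scale
$$\tau=\sigma(1+\sigma^{5/2}).$$

### 3.1 The Shift

A *shift field* is a smooth vector field $b$, independent of the data, that is bounded together with its first two covariant derivatives. It defines the maps
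$$\Theta_t(w)=\operatorname{Exp}_w(t\,b(w)).$$
Applying $\Theta_t$ is post-processing, so it preserves privacy. Section 4.3 explains how to choose $b$.

### 3.2 Shifted Laplace Mechanism

**Theorem 3.1** (Shifted Laplace Mechanism). *There is $\sigma_0=\sigma_0(\mathcal M)>0$ such that, for $\sigma\le\sigma_0$, drawing $W\sim\ell_x^\tau$ and releasing $Y_{\rm L}=\Theta_{\beta\tau^2}(W)$ has Laplace rate $\sigma$.*

*Proof.* See Appendix A.1.1. □

For small noise, the factor two used on non-homogeneous manifolds can therefore be replaced by $1+\sigma^{5/2}$.

### 3.3 Self-Wrapped Gaussian Mechanism

**Algorithm 1** Self-Wrapped Gaussian Mechanism

**Input:** summary $x=f(\mathcal D)$, rate $\sigma=\Delta/\mu$, shift field $b$.

1. Sample $V\sim N(0,\tau^2B_x^{-1})$ in $T_x\mathcal M$, where $B_x=I+\frac23\tau^2\mathrm{Ric}_x$.
2. With probability $(1-\tau^5)\chi(|V|)$, set $W=\operatorname{Exp}_xV$. Otherwise sample $W\sim\ell_x^{\tau_0}$.
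3. **Return** $Y_{\rm G}=\Theta_{\tau^2}(W)$.

Outside an event of probability $O(\sigma^5)$, the output is computed from one Gaussian vector and two exponential maps.

**Theorem 3.2** (Self-Wrapped Gaussian Mechanism). *There is $\sigma_0=\sigma_0(\mathcal M)>0$ such that, for $\sigma\le\sigma_0$, Algorithm 1 has Gaussian rate $\sigma$.*

*Proof.* See Appendix A.1.2. □

**Remark 1.** The privacy proof in EW needs a data-independent footpoint, because it treats the exponential map as post-processing. We instead differentiate the output density in $x$. The coefficient $\frac23$ makes the normalized score standard Gaussian up to third-order terms, and the fallback controls the far tails.

The gain over a public footpoint is of first order. On hyperbolic space, a footpoint at distance $a$ from $x$ gives error $\sigma^2(1+(d-1)\sinh^2a/a^2)+o(\sigma^2)$, as the differential of the exponential map shows. Algorithm 1 has leading term $d\sigma^2$ everywhere.

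## 4 Utility Guarantee and Optimality

### 4.1 Utility Guarantee

**Theorem 4.1.** *For a fixed shift field $b$, uniformly in $x\in\mathcal M$ as $\sigma\to0$,*
$$\mathbb E\rho(x,Y_{\rm G})^2=d\sigma^2+\sigma^4\big(2\operatorname{div}b+|b|^2-\tfrac23S\big)(x)+O(\sigma^{9/2}),$$
$$\mathbb E\rho(x,Y_{\rm L})^2=d\beta\sigma^2+\beta^2\sigma^4\big(2\operatorname{div}b+|b|^2-4c_dS\big)(x)+O(\sigma^{9/2}).$$

*Proof.* See Appendix A.1.3. □

### 4.2 Lower Bounds

The next two results assume no symmetry, unbiasedness or smoothness of the kernel.

**Theorem 4.2.** *There are $C,\sigma_0>0$, depending only on $\mathcal M$, such that for every nonempty open $\Omega$ and all $\Delta,\mu>0$ with $\sigma=\Delta/\mu\le\sigma_0$,*
$$\mathcal R^{\rm G}_{\Delta,\mu}(\Omega)\ge d\sigma^2-4\lambda_{1/6}(\Omega)\sigma^4-C(\sigma^5+\Delta^2).$$
*The same bound, without the term $\Delta^2$, holds for $\mathcal R^{\rm G}_\sigma(\Omega)$ and for each $\mathcal R^\alpha_\sigma(\Omega)$.*

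*Proof.* See Appendix A.1.4. □

**Theorem 4.3.** *For every nonempty open $\Omega$, as $\sigma\to0$,*
$$\mathcal R^{\rm L}_\sigma(\Omega)\ge d\beta\sigma^2-4\beta^2\lambda_{c_d}(\Omega)\sigma^4-o(\sigma^4).$$

*Proof.* See Appendix A.1.5. □

### 4.3 The Minimax Error

Suppose that $u>0$ solves $(-\mathsf L+cS)u=\lambda u$. Then $b=2\nabla\log u$ satisfies
$$2\operatorname{div}b+|b|^2-4cS=-4\lambda.\tag{2}$$
This choice makes the second-order error constant in $x$, and it matches the lower bounds.

**Theorem 4.4** (Main Theorem). *Let $\mathcal M$ satisfy Assumption 1. Let $\Omega$ be $\mathcal M$ or a bounded connected open set with smooth boundary. As $\sigma\to0$,*
$$\mathcal R^{\rm G}_\sigma(\Omega)=d\sigma^2-4\lambda_{1/6}(\Omega)\,\sigma^4+o(\sigma^4),$$
$$\mathcal R^{\rm L}_\sigma(\Omega)=d(d+1)\sigma^2-4(d+1)^2\lambda_{c_d}(\Omega)\,\sigma^4+o(\sigma^4).$$
*The first expansion also holds for $\mathcal R^\alpha_\sigma(\Omega)$, for every $\alpha>1$. It holds for $\mathcal R^{\rm G}_{\Delta,\mu}(\Omega)$, with $\sigma=\Delta/\mu$, up to an additional $O(\Delta^2)$.*

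*Proof.* See Appendix A.1.6. □

**Remark 2.** The Fréchet mean of $n$ points in a ball $B_r$ of a Hadamard manifold lies in $B_r$ and has sensitivity $\Delta=2r/n$ (Reimherr et al., 2021). Under Assumption 1, Theorem 4.4 applies with $\Omega=B_r$. The term $O(\Delta^2)$ is negligible when $n^{-1}\ll\mu\ll n^{-1/2}$. This is the range in which the privacy noise tends to zero but dominates the usual sampling error $n^{-1/2}$. Our lower bounds concern output perturbation. They do not cover algorithms that use further structure of the dataset.

## 5 Examples

### 5.1 SPDM and Hyperbolic Spaces

Let $\mathbb H^d$ have curvature $-1$. Give the $m\times m$ positive definite matrices, $m\ge2$, the affine-invariant metric $\operatorname{Re}\operatorname{tr}(p^{-1}Xp^{-1}Y)$. In the real case we denote this space by $\mathcal P_m$, and $d=m(m+1)/2$.

**Corollary 5.1.** *Let $\mathcal M$ be $\mathbb H^d$, with $k=d-1$, or the real, complex or quaternionic positive definite matrices, with $k=1,2,4$. For every radius $0<r\le\infty$, the limit*
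$$\lim_{\sigma\to0}\sigma^{-4}\big[\mathcal R^{\rm G}_\sigma(B_r\subseteq\mathcal M)-\mathcal R^{\rm G}_\sigma(B_r\subseteq\mathbb R^d)\big]$$
*is positive if $k=1$, zero if $k=2$, and negative if $k>2$. Moreover,*
$$\mathcal R^{\rm G}_\sigma(\mathcal P_m)=d\sigma^2+\frac{m(m-1)}{12}\sigma^4+o(\sigma^4),\qquad \mathcal R^{\rm G}_\sigma(\mathbb H^d)=d\sigma^2-\frac{(d-1)(d-3)}3\sigma^4+o(\sigma^4).$$

**Proposition 5.2.** *On a Riemannian symmetric space, a kernel of Gaussian rate $\sigma\le\sigma_0$ that commutes with all isometries has error at least $d\sigma^2-\frac23S\sigma^4-C\sigma^5$ at every point.*

*Proofs.* See Appendix A.1.7. □

On $\mathcal P_m$ we have $S=-m(m-1)(m+2)/8$, so equivariance multiplies the curvature penalty by at least $m+2$. On $\mathbb H^d$ with $d\ge4$, it turns a saving into a penalty.

The optimal shift on $\mathcal P_m$ is explicit. Write $W=LL^\top$ for the Cholesky factorization, and put $r_i=2\log L_{ii}$. On functions of these variables, $\mathsf L=\sum_i\partial_i^2+\frac12\sum_i(m+1-2i)\partial_i$. Taking $u=\exp(-\frac14\sum_i(m+1-2i)r_i)$ gives
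$$\Theta_t(W)=L\operatorname{diag}\big(e^{-t(m+1-2i)/2}\big)L^\top.$$
This has the form of the triangular covariance estimator of James & Stein (1961), which also improves on every fully equivariant rule.

### 5.2 High Dimensions

When the error is comparable to the curvature radius, geometry affects the leading term. In the regime below, the Euclidean error tends to $s$.

**Theorem 5.3.** *Let $d\to\infty$ with $d\sigma^2\to s\in(0,\infty)$. On unit spheres, $\mathcal R^{\rm G}_\sigma(\mathbb S^d)\to\arctan^2\sqrt s$. If $s<1$, then $\mathcal R^{\rm G}_\sigma(\mathbb H^d)\to\operatorname{arsinh}^2\sqrt s$.*

*Proof.* See Appendix A.1.8. □

### 5.3 Compact Manifolds

In dimension four, $-\mathsf L+S/6$ is the conformal Laplacian. This points to a topological obstruction to improving on Euclidean space.

**Corollary 5.4.** *Let $2\le d\le4$, and fix one of the privacy notions of Definition 2.2. A closed connected $d$-manifold has a metric whose minimax error on $\Omega=\mathcal M$ has a negative $\sigma^4$ coefficient if and only if it has a metric of positive scalar curvature.*

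*Proof.* See Appendix A.1.9. □

For example, tori of these dimensions have no such metric (Gromov & Lawson, 1980).

## 6 Conclusions and Future Directions

On a manifold of bounded geometry, one spectral quantity determines the second-order cost of private output perturbation. For GDP, the optimum is reached by wrapping at the summary, correcting by the Ricci tensor, and shifting along a ground state.

Several questions remain. We have not made $\sigma_0(\mathcal M)$ explicit, and deploying Algorithm 1 would require this. We do not determine the second-order term for a single sensitivity at a fixed budget. For pure DP, staircase noise changes even the leading constant in that setting (Geng & Viswanath, 2016). Finally, Theorem 5.3 leaves the hyperbolic case $s\ge1$ open.

## References

W. Alghamdi, S. Asoodeh, F. Calmon, J. F. Gomez, O. Kosut, and L. Sankar. Schrödinger mechanisms: Optimal differential privacy mechanisms for small sensitivity. *ISIT*, 2023.

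Anonymous. Exponential-wrapped mechanisms for differential privacy on Hadamard manifolds. Manuscript, n.d.

D. Bakry, I. Gentil, and M. Ledoux. On Harnack inequalities and optimal transportation. *Ann. Sc. Norm. Super. Pisa*, 14, 2015.

P. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.*, 9, 1981.

L. Butler and B. Levit. A Bayesian approach to the estimation of maps between Riemannian manifolds. *Math. Methods Statist.*, 16, 2007.

X. Chang, Y. Jiang, C. Mostajeran, and Q. Hu. Geometric Rényi differential privacy: Ricci curvature characterized by heat diffusion mechanisms. arXiv:2604.20761, 2026.

K. Chatzikokolakis, M. Andrés, N. Bordenabe, and C. Palamidessi. Broadening the scope of differential privacy using metrics. *PETS*, 2013.

J. Dong, A. Roth, and W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 84, 2022.

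C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

D. Fischer-Colbrie and R. Schoen. The structure of complete stable minimal surfaces in 3-manifolds of non-negative scalar curvature. *Comm. Pure Appl. Math.*, 33, 1980.

Q. Geng and P. Viswanath. The optimal noise-adding mechanism in differential privacy. *IEEE Trans. Inform. Theory*, 62, 2016.

R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

M. Gromov and H. B. Lawson. Spin and scalar curvature in the presence of a fundamental group I. *Ann. of Math.*, 111, 1980.

S. Helgason. *Groups and Geometric Analysis*. Academic Press, 1984.

W. James and C. Stein. Estimation with quadratic loss. *Proc. Fourth Berkeley Symposium*, 1961.

Y. Jiang, X. Chang, Y. Liu, L. Ding, L. Kong, and B. Jiang. Gaussian differential privacy on Riemannian manifolds. *NeurIPS*, 2023.

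Y. Jiang, X. Chang, and Q. Hu. Differentially private inference framework for Riemannian manifold data. arXiv:2605.14762, 2026.

B. Levit. On asymptotic minimax estimates of the second order. *Theory Probab. Appl.*, 25, 1980.

I. Mironov. Rényi differential privacy. *CSF*, 2017.

M. Olshanetsky and A. Perelomov. Quantum integrable systems related to Lie algebras. *Phys. Rep.*, 94, 1983.

M. Reimherr, K. Bharath, and C. Soto. Differential privacy over Riemannian manifolds. *NeurIPS*, 2021.

S. T. Smith. Covariance, subspace, and intrinsic Cramér–Rao bounds. *IEEE Trans. Signal Process.*, 53, 2005.

## A Appendix

### A.1 Proofs

Constants $C$ may change from line to line and depend only on $\mathcal M$ unless stated otherwise. Except in Lemma A.1 and Appendix A.1.8, $\sigma$ is sufficiently small.

#### A.1.1 Proof of Theorem 3.1

We have $Z_\tau(x)\ge\tau^d/C$ and, for $\tau\le\tau_0/2$,
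$$\int_{\rho>r_0}(1+\rho^2)e^{-\rho/\tau}d\nu\le Ce^{-r_0/(2\tau)}.\tag{3}$$
The cut locus is null, so differentiation under the integral gives
$$\nabla\log Z_\tau(x)=\tau^{-1}\,\mathbb E\big[\operatorname{Log}_xW/\rho(x,W)\big].$$
On $|v|\le r_0$, the vector $\operatorname{Log}_xW$ has density $e^{-|v|/\tau}J_x(v)/Z_\tau(x)$. By (1), $J_x(v)-J_x(-v)=O(|v|^3)$. Pairing $v$ with $-v$ and using (3) shows that the expectation is $O(\tau^3)$. Hence $x\mapsto\log\ell^\tau_x(y)$ is Lipschitz with constant $(1+C\tau^3)/\tau\le1/\sigma$. □

#### A.1.2 Proof of Theorem 3.2

It suffices to treat $W$. With $v=\operatorname{Log}_xy$ and $\rho=\rho(x,y)$, its density is
$$p_x=q_x+a(x)\ell_x^{\tau_0},\qquad q_x(y)=(1-\tau^5)\chi(\rho)k_x(y),$$
where, for a dimensional constant $\gamma_d$,
$$k_x(y)=\gamma_d\tau^{-d}\frac{\sqrt{\det B_x}}{J_x(v)}\exp\Big(-\frac{\rho^2}{2\tau^2}-\frac13\mathrm{Ric}_x(v,v)\Big).$$
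The fallback probability is $a(x)=1-(1-\tau^5)\mathbb E\chi(|\tau B_x^{-1/2}Z|)$, with $Z$ standard Gaussian. Since $\chi=1$ near zero, Gaussian tails give $\tau^5\le a\le2\tau^5$ and $|\nabla a|\le\tau^5$. Thus $\log(a(x)\ell^{\tau_0}_x(y))$ is $C$-Lipschitz in $x$.

**The score.** Put $z=B_x^{1/2}v/\tau$. We have $\nabla_x(\rho^2/2)=-v$ and $\nabla_xv=-I+O(\rho^2)$. By (1) and $B_x^{1/2}=I+\frac13\tau^2\mathrm{Ric}_x+O(\tau^4)$,
$$\nabla_x\log k_x(y)=\frac v{\tau^2}+\frac23\mathrm{Ric}_xv-\frac13\mathrm{Ric}_xv+O(\rho^2+\tau^2)=\frac z\tau+O(\rho^2+\tau^2).$$
It follows that, for all $y$,
$$\big|\nabla_xq_x(y)-q_x(y)\,z/\tau\big|\le C\tau^{9/5}p_x(y).\tag{4}$$
For $\rho\le\tau^{9/10}$ this is immediate. For $\tau^{9/10}<\rho\le r_0$, the left side is at most $Ck_x(y)\le C\tau^{-d}\exp(-\tau^{-1/5}/2)$, while $p_x(y)\ge\tau^5/C$. For $\rho>r_0$ it vanishes.

**The privacy inequality.** Let $\mathcal I=\Phi'\circ\Phi^{-1}$. This function is concave, symmetric about $1/2$, and satisfies $\mathcal I(u)\ge u/2$ on $[0,1/2]$. For a unit vector $e$ and a function $0\le G\le1$, the Neyman–Pearson argument gives
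$$|\mathbb E[G(Z)\langle Z,e\rangle]|\le\mathcal I(\mathbb EG(Z)).\tag{5}$$

Fix a Borel set $A$ such that neither $A$ nor its complement is $\nu$-null; the other cases are trivial. Along a unit-speed geodesic $x_t$, write
$$F(t)=\int_Ap_{x_t}\,d\nu=F_1(t)+F_2(t),\qquad F_1(t)=\int_Aq_{x_t}\,d\nu.$$
Then $F$ is locally Lipschitz and takes values in $(0,1)$. In the variable $z$, the measure $1_Aq_x\,d\nu$ has density at most one with respect to the standard Gaussian. So (4) and (5) give, for almost every $t$,
$$|F'|\le\mathcal I(F_1)/\tau+C\tau^{9/5}F+CF_2.$$

If $F\le1/4$, then $\mathcal I(F_1)\le\mathcal I(F)-\mathcal I'(1/4)F_2$, and the negative term absorbs $CF_2$ for small $\tau$. If $1/4<F\le1/2$, then $\mathcal I(F_1)\le\mathcal I(F)$ and $F_2\le8\tau^5F$. In both cases
$$|F'|\le\frac{1+C\tau^{14/5}}{\tau}\,\mathcal I(F)\le\frac{\mathcal I(F)}\sigma.$$
For $F>1/2$, apply the same argument to the complement of $A$. Therefore $\Phi^{-1}(F(t))$ is $1/\sigma$-Lipschitz. Taking minimizing geodesics proves the theorem. □

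#### A.1.3 Proof of Theorem 4.1

Here constants may depend on $b$. Let $w=\operatorname{Exp}_xv$ with $|v|\le r_0$. The gradient of $\rho(x,\cdot)^2/2$ at $w$ is the parallel transport of $v$, and its Hessian is $I+O(|v|)$. Taylor expansion, first in $t$ and then in $v$, gives
$$\rho(x,\Theta_t(w))^2=|v|^2+2t\langle v,b\rangle+2t\langle v,\nabla_vb\rangle+t^2|b|^2+O(t|v|^3+t^2|v|+t^3),\tag{6}$$
with $b$ and $\nabla b$ evaluated at $x$.

In Algorithm 1, the cutoff and the fallback change the error by $O(\tau^5)$. The Gaussian vector satisfies
$$\mathbb EV=0,\qquad\mathbb EVV^\top=\tau^2I-\tfrac23\tau^4\mathrm{Ric}_x+O(\tau^6).$$
Taking expectations in (6) with $t=\tau^2$ gives the first formula, since $\tau^2=\sigma^2+O(\sigma^{9/2})$.

For the Laplace mechanism, (3) lets us restrict $V=\operatorname{Log}_xW$ to $|V|\le r_0$. The flat density proportional to $e^{-|v|/\tau}$ has radial moments $m_j\tau^j$, where $m_j=d(d+1)\cdots(d+j-1)$. By (1), $\mathbb EV=O(\tau^4)$, $\mathbb EVV^\top=\beta\tau^2I+O(\tau^4)$, and
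$$\mathbb E|V|^2=m_2\tau^2-\frac{S(x)}{6d}(m_4-m_2^2)\tau^4+O(\tau^5)=d\beta\tau^2-4\beta^2c_dS(x)\tau^4+O(\tau^5).$$
Now use (6) with $t=\beta\tau^2$. □

#### A.1.4 Proof of Theorem 4.2

Write $H(P,P')=\int\sqrt{dP\,dP'}$ for the Hellinger affinity. For $h>0$, define
$$\mathsf L_hw(x)=\frac{2d}{h^2}\int\big(w(\operatorname{Exp}_xh\theta)-w(x)\big)\,d\theta,$$
where $d\theta$ is the uniform probability measure on unit vectors at $x$.

**Lemma A.1.** *Let $h\le\sigma$, and suppose that*
$$H(P_x,P_{x'})\ge1-\frac{h^2}{8\sigma^2}\quad\text{whenever }\rho(x,x')\le h.\tag{7}$$
*Let $w_y(x)>0$ be jointly continuous, with $w_y(x')/w_y(x)$ uniformly bounded over all $y$ and all such pairs. Let $\phi\in C^\infty_c(\Omega)$ have $\|\phi\|_2=1$. If $X\sim\phi^2\nu$ and $Y\sim P_X$, then*
$$\mathbb E\,\frac{\mathsf L_hw_Y(X)}{w_Y(X)}\ge-\frac d{4\sigma^2}-\int|\nabla\phi|^2d\nu.$$

*Proof.* Apply the inequality of arithmetic and geometric means to the densities of $P_x$ and $P_{x'}$, and integrate:
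$$\phi(x)^2\,\mathbb E_{P_x}\frac{w_Y(x')}{w_Y(x)}+\phi(x')^2\,\mathbb E_{P_{x'}}\frac{w_Y(x)}{w_Y(x')}\ge2|\phi(x)\phi(x')|\,H(P_x,P_{x'}).\tag{8}$$
Now integrate over $x'=\operatorname{Exp}_xh\theta$ against $d\theta\,d\nu(x)$. The geodesic flow and the reversal of directions preserve Liouville measure, so this measure on pairs is symmetric. The same invariance and the Cauchy–Schwarz inequality along geodesics give
$$\iint\phi(x)\phi(x')=1-\frac12\iint(\phi(x)-\phi(x'))^2\ge1-\frac{h^2}{2d}\int|\nabla\phi|^2.$$
Consequently
$$1+\frac{h^2}{2d}\,\mathbb E\frac{\mathsf L_hw_Y(X)}{w_Y(X)}\ge1-\frac{h^2}{8\sigma^2}-\frac{h^2}{2d}\int|\nabla\phi|^2.\qquad\square$$

We next construct an approximate ground state of the oscillator $-4\sigma^4\mathsf L+\rho(\cdot,y)^2$.

**Lemma A.2.** *There is $K\ge1$ with the following property. If $\eta=K(\sigma^3+h^2/\sigma^2)\le1$, then some smooth function $w_y(x)$, bounded between positive constants and invariant under isometries of the pair $(x,y)$, satisfies*
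$$4\sigma^4\frac{\mathsf L_hw_y(x)}{w_y(x)}\le(1+C\eta)\rho(x,y)^2-2d\sigma^2+\tfrac23\sigma^4S(x)+C\eta\sigma^2.\tag{9}$$

*Proof.* All derivatives are in $x$, and the constants $C$ do not depend on $K$. Put $v=\operatorname{Log}_yx$ and $\bar\rho=\int_0^\rho\chi\le\rho$. Define
$$N=\bar\rho^2-\frac{\sigma^2}3\chi(\rho)\mathrm{Ric}_y(v,v),\qquad q=\frac N{4\sigma^2},\qquad\vartheta=\frac1{1+\eta q},\qquad w=\vartheta^{1/\eta}.$$
Then $\bar\rho^2/2\le N\le2\bar\rho^2$, $|\nabla N|\le C\bar\rho$, and the derivatives of $N$ through order four are bounded. Direct differentiation gives
$$4\sigma^4\frac{\mathsf Lw}w=(1+\eta)\vartheta^2\frac{|\nabla N|^2}4-\vartheta\sigma^2\mathsf LN\le\vartheta\Big(\frac{|\nabla N|^2}4-\sigma^2\mathsf LN\Big)+C\eta\bar\rho^2.$$
For $\rho\le r_0/2$, the Gauss lemma, (1), and the identity $\mathsf L\rho^2=2d+2\rho\,\partial_\rho\log J_y$ yield
$$\tfrac14|\nabla N|^2=\rho^2-\tfrac23\sigma^2\mathrm{Ric}_y(v,v)+O(\sigma^4\rho^2),$$
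$$\sigma^2\mathsf LN=2d\sigma^2-\tfrac23\sigma^2\mathrm{Ric}_y(v,v)-\tfrac23\sigma^4S(x)+O(\sigma^2\rho^3+\sigma^4\rho).$$
The Ricci terms cancel, so
$$\tfrac14|\nabla N|^2-\sigma^2\mathsf LN\le\bar\rho^2-2d\sigma^2+\tfrac23\sigma^4S(x)+C\sigma^5(1+q^2).$$
This also holds for $\rho>r_0/2$, where the left side is at most $\bar\rho^2+C\sigma^2$ and $\sigma^5q^2\ge\sigma/C$.

Since $1-\vartheta=\eta\vartheta q$, we have $(1-\vartheta)\bar\rho^2\ge2\eta\sigma^2\vartheta q^2$ and $(1-\vartheta)\sigma^2\le\eta\bar\rho^2$. Therefore
$$4\sigma^4\frac{\mathsf Lw}w\le(1+C\eta)\bar\rho^2-2d\sigma^2+\tfrac23\sigma^4S(x)-2\eta\sigma^2\vartheta q^2+C\sigma^5(1+\vartheta q^2).\tag{10}$$

It remains to compare $\mathsf L_h$ with $\mathsf L$. Along a unit-speed geodesic, $|q'|\le C\sqrt q/\sigma$ and $|q^{(j)}|\le C\sigma^{-2}$ for $1\le j\le4$. Also $|\partial_q^jw|\le C\vartheta^jw$ for these $j$. The chain rule gives
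$$|w^{(4)}|\le C\sigma^{-4}w\,(1+\vartheta q^2).$$
Over distance $h$, the function $\sqrt q$ changes by at most $Ch/\sigma\le C$. Since $\vartheta\sqrt q\le\eta^{-1/2}$, the functions $\log w$ and $\log\vartheta$ change by at most $Ch/(\sigma\sqrt\eta)\le C$. So the bound on $w^{(4)}$ changes by a bounded factor. Odd Taylor terms average to zero over $\theta$, and hence
$$4\sigma^4|\mathsf L_hw-\mathsf Lw|/w\le Ch^2(1+\vartheta q^2).$$
Add this to (10). As $\eta\sigma^2=K(\sigma^5+h^2)$, the total coefficient of $\vartheta q^2$ is negative for large $K$. This proves (9). □

**Gaussian DP.** Take $h=\Delta$. If $\eta>1$, then $\Delta^2\ge\sigma^2/(2K)$. The claimed bound is then negative for large $C$, because $\lambda_{1/6}(\Omega)\ge\inf S/6$.

So assume $\eta\le1$. Post-processing does not decrease affinity, so $\mu$-GDP implies $H\ge e^{-\mu^2/8}$, which gives (7). Let $R$ be the worst-case error of the kernel on $\Omega$. Lemmas A.1 and A.2 give
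$$(1+C\eta)R\ge d\sigma^2-4\sigma^4Q_{1/6}(\phi)-C\eta\sigma^2.$$
If $R\ge d\sigma^2-4\sigma^4Q_{1/6}(\phi)$, there is nothing to prove. Otherwise $R\le C\sigma^2$, so
$$R\ge d\sigma^2-4\sigma^4Q_{1/6}(\phi)-C(\sigma^5+\Delta^2).$$
Optimize over $\phi$. For a kernel of Gaussian rate $\sigma$, let $\Delta\to0$ with $\sigma$ fixed.

**Rényi DP.** We show that $\alpha$-Rényi rate $\sigma$ implies (7) for every $h$; the argument above then applies. The laws $P_x$ are mutually absolutely continuous. Along a unit-speed geodesic, let $p_t>0$ be their densities with respect to one of them, and put $u_t=\sqrt{p_t}$. Squared Hellinger distance is at most $D_\alpha$, so $u_t$ is Lipschitz in $L^2$ and differentiable for almost every $t$.

At such a $t$, choose $s\to0$ along a sequence for which the difference quotients converge almost everywhere. For the nonnegative function $G(r)=r^\alpha-1-\alpha(r-1)$,
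$$\int G(p_{t+s}/p_t)\,p_t\le\exp\Big(\frac{\alpha(\alpha-1)s^2}{2\sigma^2}\Big)-1.$$
Divide by $s^2$ and apply Fatou's lemma to get $4\|\dot u_t\|_2^2\le\sigma^{-2}$. Since $H=1-\frac12\|u-u'\|_2^2$, integration along a minimizing geodesic gives (7). □

#### A.1.5 Proof of Theorem 4.3

It suffices to prove the bound with $Q_{c_d}(\phi)$ in place of $\lambda_{c_d}(\Omega)$, for normalized $\phi=\xi^{50}$ with $0\le\xi\in C_c^\infty(\Omega)$. Indeed, let $\omega\ge0$ be smooth, zero near $0$, and one on $[1,\infty)$. For $\psi\in C_c^\infty(\Omega)$, the functions $|\psi|\,\omega(|\psi|/t)^{50}$ have this form and converge to $|\psi|$ in $H^1$ as $t\to0$.

Constants may now depend on $\xi$. Put
$$\pi=\phi^2,\qquad\Gamma=\sigma^{-1/20},\qquad\delta=\sigma^{9/10},$$
$$\Psi=d\beta\sigma^2+\beta\sigma^4\Big[(d+2)|\nabla\log\pi|^2+(2d+3)\big(\mathsf L\log\pi-\tfrac13S\big)\Big].$$
Integration by parts gives
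$$\int\Psi\pi\,d\nu=d\beta\sigma^2-4\beta^2\sigma^4Q_{c_d}(\phi).\tag{11}$$
On $\{\xi\ge1/(2\Gamma)\}$ we have $|\nabla^j\log\pi|\le C\Gamma^j$ for $1\le j\le3$, and $0\le\Psi\le C\sigma^2$. Let $\widetilde\Psi=\Psi\,1_{\{\xi\ge2/\Gamma\}}$. Since $|\Psi|\pi\le C\sigma^2\xi^{98}$, replacing $\Psi$ by $\widetilde\Psi$ changes (11) by $o(\sigma^4)$.

**Reduction to a vector field.** A kernel of Laplace rate $\sigma$ has densities $p_x(y)$, with respect to a fixed $P_{x_0}$, such that $\log p_x(y)$ is $1/\sigma$-Lipschitz in $x$ for every $y$. To obtain them, choose densities for a countable dense set of $x$, discard a null set of $y$, and extend by continuity.

For a Lipschitz vector field $X$ with compact support in $\{\pi>0\}$, set
$$\mathcal TX=|X|/\sigma-\pi^{-1}\operatorname{div}(\pi X).$$
For every $y$,
$$\int(\mathcal TX)\,\pi\,p_x(y)\,d\nu(x)=\int\big(|X|/\sigma+\langle X,\nabla_x\log p_x(y)\rangle\big)\pi\,p_x(y)\,d\nu(x)\ge0.$$
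It is therefore enough to find, for each $y$, such a field $X^y$ with
$$\mathcal TX^y(x)\le\rho(x,y)^2-\widetilde\Psi(x)+C\Gamma^4\delta^5\quad\text{for almost every }x\in\{\pi>0\}.\tag{12}$$
Note that $\Gamma^4\delta^5=\sigma^{4.3}$. Integrating (12) against $\pi\,p_x(y)$, first in $x$ and then in $y$, bounds the $\pi$-average error below by (11) minus $o(\sigma^4)$, uniformly over kernels.

If $\xi(y)<1/\Gamma$, take $X^y=0$. Then either $\widetilde\Psi(x)=0$ or $\rho(x,y)\ge1/(C\Gamma)$, so (12) holds.

**The local field.** Suppose $\xi(y)\ge1/\Gamma$. Let $z=\operatorname{Exp}_y(-\beta\sigma^2\nabla\log\pi(y))$, and use normal coordinates $x=\operatorname{Exp}_zv$, with $v=r\theta$, $|\theta|=1$ and $r\le\delta$. This ball lies in $\{\xi\ge1/(2\Gamma)\}$. Write
$$g=\nabla\log\pi(z),\qquad T=\operatorname{Hess}\log\pi(z)-\tfrac13\mathrm{Ric}_z,\qquad g_\theta=g\cdot\theta,\qquad A_\theta=\theta^\top A\theta$$
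for symmetric matrices $A$. By (1), the coordinate gradient of $\log(\pi J_z)$ is $g+Tv+O(\Gamma^3r^2)$. Also $\operatorname{Log}_zy=\beta\sigma^2g+O(\Gamma^3\sigma^4)$, so
$$\rho(x,y)^2=r^2-2\beta\sigma^2rg_\theta+\beta^2\sigma^4|g|^2+O(\Gamma^3\delta^5).\tag{13}$$

Start with the radial field
$$X_0=F\theta,\qquad F=\sigma r^2(1+\sigma g_\theta)+\beta\sigma^2r.$$
Here $F$ is comparable to $\sigma r(r+\sigma)$. Its Euclidean divergence is $\partial_rF+(d-1)F/r$, and substitution gives
$$\mathcal TX_0=r^2-2\beta\sigma^2rg_\theta-d\beta\sigma^2-U+O(\Gamma^3\delta^5),\tag{14}$$
where
$$U=\sigma^2r^2g_\theta^2+(\sigma r^3+\beta\sigma^2r^2)T_\theta.$$

We add a correction that replaces $U$ by a constant. Let $\mathcal T_0X=X\cdot\theta/\sigma-\operatorname{div}_0X$, with the Euclidean divergence. The fields
$$E_2(A)=\sigma r^2A_\theta\,\theta+\beta\sigma^2Av,\qquad E_3(A)=\sigma r^3A_\theta\,\theta+(d+2)\sigma E_2(A)$$
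are Lipschitz and satisfy
$$\mathcal T_0E_2(A)=r^2A_\theta-\beta\sigma^2\operatorname{tr}A,\qquad\mathcal T_0E_3(A)=r^3A_\theta-(d+2)\beta\sigma^3\operatorname{tr}A.$$
Thus $X_1=\sigma^2E_2(gg^\top+\beta T)+\sigma E_3(T)$ has
$$\mathcal T_0X_1=U-\beta\sigma^4\big(|g|^2+(2d+3)\operatorname{tr}T\big),\qquad|X_1|\le C\Gamma^2\delta^2F.\tag{15}$$

Put $X=X_0+X_1$. By the Gauss lemma, its Riemannian norm is $X\cdot\theta+O(\Gamma^4\delta^4F)$. As $F\le C\sigma\delta^2$, we obtain
$$\mathcal TX=\mathcal TX_0+\mathcal T_0X_1+O(\Gamma^4\delta^5).$$
Combining (13)–(15) with $\Psi(x)-\Psi(z)=O(\Gamma^3\sigma^4\delta)$ gives
$$\mathcal TX=\rho(x,y)^2-\Psi(x)+O(\Gamma^4\delta^5).$$

**The cutoff.** Let $t=(2r/\delta-1)_+$. Set $X^y=(1-t^{40})X$ for $r\le\delta$, and $X^y=0$ elsewhere. Where $0<t\le1$ we have $\rho^2-\Psi\ge\delta^2/8$. Hence, on the ball,
$$\mathcal TX^y\le\rho^2-\Psi+C\Gamma^4\delta^5+C\sigma\delta\,t^{39}-\delta^2t^{40}/8.$$
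The last two terms sum to at most $C\delta^2(\sigma/\delta)^{40}=C\delta^2\sigma^4$. Since $\widetilde\Psi\le\Psi$ there, (12) holds on the ball. Outside it, $\rho^2\ge\delta^2/4\ge\widetilde\Psi$, so (12) holds again. □

#### A.1.6 Proof of Theorem 4.4

The lower bounds are Theorems 4.2 and 4.3. For the upper bounds, let $c$ be $1/6$ or $c_d$.

Suppose $\Omega=\mathcal M$. There is a positive solution of $(-\mathsf L+cS)u=\lambda_c(\mathcal M)u$. If $\mathcal M$ is compact, take the first eigenfunction. Otherwise use Theorem 1 of Fischer-Colbrie & Schoen (1980): on a complete noncompact manifold, a Schrödinger operator with smooth potential that is nonnegative on $C_c^\infty$ annihilates a positive function. Harnack and Schauder estimates in normal charts give $|\nabla^ju|\le C_ju$, uniformly by Assumption 1. So $b=2\nabla\log u$ is a shift field. Theorems 3.1, 3.2 and 4.1, together with (2), give the result.

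For a bounded smooth $\Omega\ne\mathcal M$, let $\Omega_s$ be its open $s$-neighborhood. For small $s$, it is the image of $\Omega$ under diffeomorphisms converging to the identity in $C^1$. Hence $\lambda_c(\Omega_s)\to\lambda_c(\Omega)$. Let $u$ be the first Dirichlet eigenfunction on $\Omega_s$. Multiply $2\nabla\log u$ by a cutoff that is compactly supported in $\Omega_s$ and equals one near $\overline\Omega$. The resulting shift field satisfies (2) on $\Omega$ with $\lambda=\lambda_c(\Omega_s)$. Let $\sigma\to0$ and then $s\to0$.

Finally, $\mathcal R^\alpha_\sigma$ and $\mathcal R^{\rm G}_{\Delta,\mu}$ are at most $\mathcal R^{\rm G}_\sigma$. □

#### A.1.7 Proofs of Corollary 5.1 and Proposition 5.2

We use polar coordinates on symmetric spaces (Helgason, 1984). Let $\mathfrak a$ be a maximal flat subspace of the tangent space at the center of the ball. All positive roots $\gamma$ have multiplicity $k$. On $\mathbb H^d$ there is one root, of length one. For matrices, the roots are the half-differences of eigenvalues, so there are $m(m-1)/2$ of them, with $|\gamma|^2=1/2$. Put
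$$D=\prod_\gamma\sinh^k\gamma,\qquad D_0=\prod_\gamma\gamma^k,\qquad\varrho=\frac k2\sum_\gamma\gamma.$$
Then $J=D/D_0$ and $\lambda_0(\mathcal M)=|\varrho|^2$. We also use the identity (Olshanetsky & Perelomov, 1983)
$$\frac{\mathsf L_{\mathfrak a}D^{1/2}}{D^{1/2}}=|\varrho|^2+\frac{k(k-2)}4\sum_\gamma\frac{|\gamma|^2}{\sinh^2\gamma}.$$
Its scaling limit is the same identity for $D_0$, without $|\varrho|^2$ and with $\gamma^2$ in the denominators.

On isotropy-invariant functions, the Euclidean Laplacian $\mathsf L_0$ of the tangent space is $D_0^{-1}\operatorname{div}_{\mathfrak a}(D_0\nabla_{\mathfrak a})$. So the smooth function $G=J^{-1/2}\mathsf L_0J^{1/2}$ is the difference of these two identities. By (1), $G(0)=-S/6$. It follows that
$$G+\frac S6=\frac{k(k-2)}4\sum_\gamma|\gamma|^2\Big(\frac13+\frac1{\sinh^2\gamma}-\frac1{\gamma^2}\Big),\qquad\lambda_{1/6}(\mathcal M)=\frac{k(k-2)}{12}\sum_\gamma|\gamma|^2.$$
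With Theorem 4.4, the second formula settles $r=\infty$.

Let $r<\infty$. For an invariant $\phi$, the Riemannian and Euclidean gradients have the same length. Substituting $\psi=J^{1/2}\phi$ preserves the $L^2$ norm and gives
$$Q_{1/6}(\phi)=\int_{|v|<r}\big(|\nabla\psi|^2+(G+S/6)\psi^2\big)dv.$$
The ground states of both forms are invariant, by uniqueness. For $t\neq0$,
$$\frac1{\sinh^2t}-\frac1{t^2}=2\sum_{j\ge1}\frac{t^2-j^2\pi^2}{(t^2+j^2\pi^2)^2}>-\frac13.$$
So the potential $G+S/6$ has the sign of $k-2$ almost everywhere. Strict monotonicity of the first Dirichlet eigenvalue in the potential, with Theorem 4.4, proves the corollary.

For Proposition 5.2, take $w$ from Lemma A.2 and $x'=\operatorname{Exp}_xh\theta$. The geodesic symmetry at the midpoint exchanges $x$ and $x'$, so the two expectations in (8) are equal. Taking both weights in (8) to be one shows that each is at least $1-h^2/(8\sigma^2)$. Averaging over $\theta$ gives
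$$\mathbb E_{P_x}\frac{\mathsf L_hw_Y(x)}{w_Y(x)}\ge-\frac d{4\sigma^2}.$$
Apply (9) as in Appendix A.1.4 and let $h\to0$. □

#### A.1.8 Proof of Theorem 5.3

For both test functions below, $\log w$ has bounded derivatives of orders one to four along unit-speed geodesics. We may therefore let $h\to0$ in Lemma A.1 and replace $\mathsf L_h$ by $\mathsf L$. Let $R$ be the worst-case error of a kernel of Gaussian rate $\sigma$.

**The sphere.** Take $\phi$ constant and $w=e^{a\cos\rho}$. Then $\mathsf Lw/w=a^2\sin^2\rho-ad\cos\rho$. With $M=\mathbb E\cos\rho$, Lemma A.1 gives
$$a^2(1-M^2)-adM+\frac d{4\sigma^2}\ge0\quad\text{for all real }a.$$
Hence $M\le(1+d\sigma^2)^{-1/2}$. The function $\cos\sqrt t$ is convex and decreasing on $[0,\pi^2]$, so $R\ge\arctan^2(\sqrt d\,\sigma)$.

For the upper bound, add $N(0,\sigma^2I)$ in $\mathbb R^{d+1}$ and normalize. The inclusion of the sphere is 1-Lipschitz, so this kernel has Gaussian rate $\sigma$. By the law of large numbers, its bounded angular error tends in probability to $\arctan\sqrt s$.

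**Hyperbolic space.** Take $w=(\cosh\rho)^{-a}$ with $a>0$. Then $\mathsf Lw/w=a(a+1)\tanh^2\rho-ad$. The function $\tanh^2\sqrt t$ is concave and increasing, and $\lambda_0(\mathbb H^d)=(d-1)^2/4$. So Lemma A.1 gives
$$a(a+1)\tanh^2\sqrt R\ge ad-\frac d{4\sigma^2}-\frac{(d-1)^2}4.$$
With $a=d(1+s)/(2s)$, we get $\liminf\tanh^2\sqrt R\ge s/(1+s)$. This is the claimed lower bound.

For the upper bound we use a result of Bakry et al. (2015). If $\mathrm{Ric}\ge-\kappa$ and $0\le F\le1$, then $\Phi^{-1}(e^{t\mathsf L}F)$ is Lipschitz with constant $(\kappa/(1-e^{-2\kappa t}))^{1/2}$. The heat kernel therefore has Gaussian rate $\sigma$ when
$$e^{-2(d-1)t}=1-(d-1)\sigma^2.$$
For $s<1$ and large $d$, this equation has a solution, and $t\to0$.

In the upper half-space model, let $(U,T)$ be the heat-kernel sample, with height $T$, and release $Y=(U,cT)$ for a constant $c>0$. This map commutes with horizontal translations and dilations, so we may take $x=(0,1)$. The height and $\cosh\rho(x,\cdot)$ are eigenfunctions of $\mathsf L$ of exponential growth, with eigenvalues $2-d$ and $d$. Hence
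$$\mathbb ET=e^{(2-d)t},\qquad\mathbb E\frac{|U|^2+1}T=2e^{dt}-e^{(2-d)t}.$$
Since $\cosh\rho(x,Y)=(|U|^2+1+c^2T^2)/(2cT)$, the best $c$ gives
$$\mathbb E\cosh\rho(x,Y)=e^t\sqrt{1+(d-1)\sigma^2}\longrightarrow\sqrt{1+s}.$$
Convexity of $u\mapsto\cosh\sqrt u$ now gives $\limsup\mathbb E\rho(x,Y)^2\le\operatorname{arsinh}^2\sqrt s$. □

#### A.1.9 Proof of Corollary 5.4

By Theorem 4.4, the coefficient is negative exactly when $\lambda_c(\mathcal M)>0$, where $c$ is $1/6$ or $c_d$. This holds if $S>0$.

Conversely, suppose $\lambda_c(\mathcal M)>0$. If $d=2$, a constant test function gives $\int S>0$. By Gauss–Bonnet, the surface is a sphere or a projective plane, and both have round metrics.

If $d=3$ or $4$, put $c_*=(d-2)/(4(d-1))$. Then $c_*\le1/6\le c$, so $Q_{c_*}\ge(c_*/c)Q_c$. The conformal Laplacian thus has a positive first eigenvalue. Let $u>0$ be its first eigenfunction. Multiplying the metric by $u^{4/(d-2)}$ gives a metric of scalar curvature $c_*^{-1}\lambda_{c_*}(\mathcal M)\,u^{-4/(d-2)}>0$. □
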